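# Exact Rates and Saturation for Nonparametric Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case rate of temporal difference (TD) learning in a reproducing kernel Hilbert space. Suppose the kernel eigenvalues decay as $i^{-b}$ and the value function has smoothness $s$. The best squared error of TD(0) after $n$ independent transitions, over all step sizes in $[0,1]$ and all averaging weights, is of order
$$n^{-\min\{2s,\ 2sb/(2sb+1),\ 2b/(2b+1)\}}.$$
Thus TD(0) is minimax optimal exactly when $(b-1)/(2b)\le s\le1$. The ceiling at $s=1$ is caused by bootstrapping and is absent in regression. Momentum, weight decay and restarts do not remove it, and neither does a target network alone. A target network combined with parameter resets attains the minimax rate for every $s\ge(b-1)/(2b)$.

## 1 Introduction

The goal of this paper is to decide when TD learning (Sutton, 1988) is a statistically optimal nonparametric estimator of a value function. For regression the answer is known. Under eigenvalue decay $i^{-b}$ and a source condition of order $s$, the minimax squared error is $n^{-\kappa(s)}$ (see Caponnetto and De Vito, 2007), where
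$$\kappa(s)=\frac{2sb}{2sb+1}.$$
Kernel ridge regression *saturates*: its rate stops improving at $s=1$ (Li et al., 2023). Suitably averaged stochastic gradient descent (SGD) does not saturate (Dieuleveut and Bach, 2016; Mücke et al., 2019).

For online kernel TD, Berthier et al. (2022) proved the slower rate $n^{-2s/(2s+1)}$ for $s\le1$, and the optimal rate remained open. The analysis of SGD diagonalizes the mean dynamics in the eigenbasis of the kernel. This fails for TD, because the kernel and the transition operator do not commute. We show that this changes the answer as well as the proof.

**Contributions.** Put $s_0=(b-1)/(2b)$.

- We prove an oracle inequality for averaged TD(0), with no regularization or projection and with an arbitrary square-integrable value function. It gives the minimax rate for $s_0\le s\le1$. For $1/2\le s\le1$ the leading term is also optimal in the horizon (Section 3).
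- We prove that TD learning saturates at $s=1$. The lower bound covers every fixed linear combination of TD updates, and also TD with a target network. It holds even when the value function is a single cosine (Section 4).
- We show that resetting the parameters at each target update removes the saturation (Section 5). Resets therefore improve the exponent of the rate, already for a model that is linear in its parameters.

**Related works.** The closest results are the following.

- Berthier et al. (2022) analyze kernel TD with a ridge term, under independent and Markov sampling. Their rates do not use the eigenvalue decay.
- Duan et al. (2024) prove matching upper and lower bounds for kernel least-squares TD, a batch method, when the target lies in the Hilbert space ($s=1/2$). Entropy-dependent rates for a kernel TD critic appear in arXiv:2509.24991.
- Igl et al. (2021), Lyle et al. (2022) and Nikishin et al. (2022) report that early training leaves lasting damage in deep reinforcement learning, and that training a fresh network helps. They do not prove a separation of statistical rates.

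**Notations.** We write $a\lesssim a'$ if $a\le Ca'$ for an absolute constant $C$. A subscript lists the parameters on which $C$ may depend. The norm of $L^2(\mu)$ is $\|\cdot\|$, and the norm of the parameter space is $|\cdot|$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. We set $\bar s=\min\{s,1\}$ and $\eta=\min\{2s,1\}$.

## 2 General stability results

Let $P$ be a Markov kernel on a standard Borel space, with invariant distribution $\mu$, and put $M=I-\gamma P$. We observe states $X_t$, square-integrable rewards $Y_t$ and next states $X_t'$. With $r(x)=\mathbb E[Y_t\mid X_t=x]$, the value function is $V=M^{-1}r$. The Bellman noise $\xi_t=Y_t+\gamma V(X_t')-V(X_t)$ satisfies $\mathbb E[\xi_t\mid X_t]=0$.

**A1.** The triples $(X_t,Y_t,X_t')$ are i.i.d., with $X_t\sim\mu$, $X_t'\sim P(X_t,\cdot)$ and $\mathbb E[\xi_t^2\mid X_t]\le\sigma^2$.

**A2.** The feature map $\varphi$ is measurable, takes values in a separable Hilbert space $\Theta$, and satisfies $|\varphi(x)|\le1$.

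Define $S:\Theta\to L^2(\mu)$ by $(S\theta)(x)=\langle\theta,\varphi(x)\rangle$. Then $L=SS^*$ is the integral operator of the kernel and has trace at most one. Let $(e_i)$ be an orthonormal eigenbasis of $L$, with eigenvalues $\lambda_i\in[0,1]$, and put $V_i=\langle V,e_i\rangle$.

TD(0) starts from $\theta_0=0$. With $f_t=S\theta_t$, it updates
$$\theta_t=\theta_{t-1}+\alpha\delta_t\varphi(X_t),\qquad \delta_t=Y_t+\gamma f_{t-1}(X_t')-f_{t-1}(X_t).\tag{1}$$
If $\mathcal F_t$ is generated by the first $t$ triples, then
$$\mathbb E[\delta_t\varphi(X_t)\mid\mathcal F_{t-1}]=S^*M(V-f_{t-1}).\tag{2}$$
Let $\mathcal D(f)=\langle f,Mf\rangle$. Since $P$ and $P^*$ are contractions on $L^2(\mu)$, expanding the squares gives
$$\|f\|^2\le H\mathcal D(f),\qquad \max\{\|Mf\|^2,\|M^*f\|^2\}\le\mathbb E\big(f(X_t)-\gamma f(X_t'))^2\le2\mathcal D(f).\tag{3}$$

So one quadratic form controls both the drift and the multiplicative noise. In finite dimension this yields stability with step sizes that do not depend on the smallest eigenvalue (Bhandari et al., 2018; Patil et al., 2023; Samsonov et al., 2024). We need this property because here $\inf_i\lambda_i=0$.

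Our first lemma replaces diagonalization. For $\lambda>0$, with the convention $\lambda/0=\infty$, define
$$\omega_i=\min\Big\{H,\frac{\lambda}{\lambda_i},\frac{\lambda^2}{\lambda_i^2}\Big\},\qquad\|y\|_\omega^2=\sum_i\omega_i\langle y,e_i\rangle^2 .\tag{4}$$

**Lemma 1.** *Assume A2. Let $0<\alpha\le1/(16H)$ and $\lambda=H/(\alpha n)$. Suppose that $E_0=0$ and $E_{m+1}=(I-\alpha LM)E_m+y_m$ in $L^2(\mu)$. Then*
$$\sum_{m=1}^n\|E_m\|^2\le25\,n^2\sum_{m=0}^{n-1}\|y_m\|_\omega^2 .$$

Recursion (1) is linear in the rewards, so it splits in the usual way into a transient and a fluctuation part. Let $(\theta^{\rm tr}_t,\delta^{\rm tr}_t)$ be produced by the rewards $V(X_t)-\gamma V(X_t')$, and let $(\theta^{\rm fl}_t,\delta^{\rm fl}_t)$ be produced by the rewards $\xi_t$. Then $\delta_t=\delta_t^{\rm tr}+\delta_t^{\rm fl}$.

**Lemma 2.** *Assume A1 and A2, and let $0<\alpha\le1/(16H)$. For all $t,n\ge1$ and $v\in\Theta$,*
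$$\mathbb E[(\delta_t^{\rm fl})^2\mid X_t]\le4\sigma^2,\qquad\sum_{t=1}^n\mathbb E(\delta^{\rm tr}_t)^2\le\frac{2|v|^2}{\alpha}+8n\|V-Sv\|^2 .$$

The first bound adapts a covariance argument for least squares (Bach and Moulines, 2013). The second is a comparator argument in the style of Cesa-Bianchi et al. (1996). Both lemmas are proved in Appendix A.

## 3 Kernel TD learning under source and capacity conditions

**Algorithm 1 (averaged TD(0)).** Run (1) and output
$$\bar f_n=\frac{2}{n(n+1)}\sum_{k=0}^{n-1}(n-k)f_k .$$
This average can be maintained online with two running sums.

**Theorem 1.** *Assume A1 and A2. Let $0<\alpha\le1/(16H)$ and $\lambda=H/(\alpha n)$. Then*
$$\mathbb E\|\bar f_n-V\|^2\lesssim\sum_i\omega_iV_i^2+\alpha\sum_i\min\Big\{H,\frac\lambda{\lambda_i}\Big\}V_i^2+\frac{\sigma^2H^2}{n}\sum_i\min\Big\{1,\frac{\lambda_i}\lambda,\frac{H\lambda_i^2}{\lambda^2}\Big\}.$$

For fixed $\gamma$, the first and last terms have the order of the squared bias and the variance of ridge regression with penalty $\lambda$. To obtain rates we use the standard conditions.

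**A3.** For some $b>1$ and every $z>0$, $\#\{i:\lambda_i\ge z\}\le z^{-1/b}$.

**A4.** For some $s>0$, $V=L^sg$ with $\|g\|\le R$.

For $\sigma,R>0$, write
$$\varepsilon_n(s)=R^2\Big(\frac{\sigma^2H^2}{R^2n}\Big)^{\kappa(s)}.$$

**Corollary 1.** *Assume A1–A4 and $n\ge H^2$. Take $\alpha=H/(\lambda n)$, where*
$$\lambda=\max\Big\{\Big(\frac{\sigma^2H^2}{R^2n}\Big)^{b/(2\bar sb+1)},\ \frac{16H^2}{n}\Big\}.$$
*Then*
$$\mathbb E\|\bar f_n-V\|^2\lesssim_b H^{1-\eta}\big\{\varepsilon_n(\bar s)+R^2(H^2/n)^{\eta}\big\}.$$

The proofs are in Appendix B.

**Discussion and comparison.** For every $s\le1$ and $b>1$, the exponent $\min\{2s,\kappa(s)\}$ is strictly larger than $2s/(2s+1)$. For $1/2\le s\le1$ the leading term is $\varepsilon_n(s)$, which matches Proposition 1 below in $n$, $H$, $\sigma$ and $R$.

| Paper | Method | Smoothness | Squared error |
|---|---|---|---|
| Berthier et al. (2022) | online TD with ridge | $0<s\le1$ | $\tilde O(n^{-2s/(2s+1)})$ |
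| Duan et al. (2024) | batch least-squares TD | $s=1/2$ | $n^{-\kappa(1/2)}$, minimax |
| This paper | TD(0) | $s>0$ | $n^{-\min\{2s,\kappa(s),\kappa(1)\}}$, exact |
| This paper | TD with resets | $s\ge s_0$ | $n^{-\kappa(s)}$, minimax |

## 4 On optimality of kernel TD learning

In this section $\mu$ is Lebesgue measure on $[0,1)$, and we use a periodic Sobolev kernel. The functions $c_k(x)=\sqrt2\cos2\pi kx$ and $\sqrt2\sin2\pi kx$, for $k\ge1$, have eigenvalue
$$\nu_k=\nu_1k^{-b},\qquad \nu_1=3^{-b}\Big(1+2\sum_{k\ge1}k^{-b}\Big)^{-1}.$$
The constant function has eigenvalue $\nu_1$. Then A2 and A3 hold. Let $\mathcal C_s$ be the class of models with this $\mu$ and this kernel that satisfy A1 and A4.

**Proposition 1.** *If $n\ge\sigma^2H^2/(R^2\nu_1^{2s})$, every estimator $\hat f$ satisfies $\sup_{\mathcal C_s}\mathbb E\|\hat f-V\|^2\gtrsim_{s,b}\varepsilon_n(s)$.*

This is the classical regression lower bound with noise level $\sigma H$. We now show that TD methods miss it when $s>1$. We consider two families. Both start from zero and have deterministic coefficients, which may depend on $n$.

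**Linear TD methods.** For an arbitrary real array $(a_{k,t})$, and with $\delta_t$ as in (1), set
$$\theta_k=\sum_{t\le k}a_{k,t}\,\delta_t\varphi(X_t),\qquad\hat f=f_n .$$
This family includes arbitrary step sizes, momentum, weight decay, mini-batches, restarts, and averaging with signed weights.

**Target-network methods.** For $\alpha_t\in[0,1]$, set
$$\theta_t=\theta_{t-1}+\alpha_t\{Y_t+\gamma\tilde f_{t-1}(X_t')-f_{t-1}(X_t)\}\varphi(X_t),$$
where $\tilde f_t$ is a convex combination of $f_0,\dots,f_t$. The output is a convex combination $\hat f=\sum_{t=0}^n w_tf_t$. This covers periodic and soft target updates.

We call the case $\tilde f_t=f_t$ *plain TD(0)*. It belongs to both families and includes Algorithm 1.

For an integer $q\ge2$ and $R_0>0$, let $\mathcal M_q$ be the model
$$X'=qX\bmod1,\qquad V=R_0c_1,\qquad Y=V(X)-\gamma V(X')+\xi,$$
where $\xi$ is independent of $X$ and uniform on $\{-\sigma,\sigma\}$. It satisfies A4 for *every* $s$, with $R=R_0\nu_1^{-s}$.

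**Theorem 2 (saturation).** *There is $c=c(b,\gamma,\sigma,R_0)>0$ such that the following hold for all $n\ge1$.*

*(a) For every method in either family, there is $q\ge2$ such that, on $\mathcal M_q$,*
$$\mathbb E\|\hat f-V\|^2\ge c\,n^{-2b/(2b+1)} .$$

*(b) Let $\beta=b+\log_2(1/\gamma)$. On the single model $\mathcal M_2$, every plain TD(0) method satisfies*
$$\mathbb E\|\hat f-V\|^2\ge c\,n^{-2\beta/(2\beta+1)}.$$

*Proof sketch.* While the coefficient of $c_1$ is being learned, the bootstrapped target contains an error at frequency $q$. The method acquires a spurious coefficient of order $\gamma\nu_q$ at that frequency. To remove it, the method must train until it also fits the noise there. The error is therefore at least of order $\min\{q^{-2b},q/n\}$. The full proof is in Appendix C. ∎

In (b), the reward and the value function are fixed trigonometric polynomials, and the step sizes may be tuned to the model.

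**Corollary 2.** *Fix $s,b,\gamma,\sigma,R$. As $n\to\infty$, the minimax risk over $\mathcal C_s$ has order $n^{-\kappa(s)}$, whereas*
$$\inf_{\text{plain TD(0)}}\ \sup_{\mathcal C_s}\ \mathbb E\|\hat f-V\|^2\asymp n^{-\min\{2s,\ \kappa(s),\ \kappa(1)\}} .$$
*The two orders agree if and only if $s_0\le s\le1$.*

**Discussion.** As for ridge regression, saturation concerns a given kernel. Here it occurs without any penalty. The constant in (a) vanishes as $\gamma\to0$, which agrees with the absence of saturation for SGD.

## 5 TD learning with resets

The spurious coefficient is stored in the parameters. This suggests discarding the parameters periodically, while keeping the progress made in the target.

**Algorithm 2 (TD with a target network and resets).** Set $\hat V_0=0$ and $\tau=1+1/(4H)$. For $k=1,2,\dots$:

1. Put $m_k=\lceil\tau^k\rceil$ and $\alpha_k=\min\{1/(32H),\,m_k^{b/(2sb+1)-1}\}$. Reset $\theta_0=0$.
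2. On $2m_k$ fresh triples, update
$$\theta_t=\theta_{t-1}+\alpha_k\{Y_t+\gamma\hat V_{k-1}(X_t')-f_{t-1}(X_t)\}\varphi(X_t).$$
3. Set $\hat V_k=m_k^{-1}\sum_{t=m_k+1}^{2m_k}f_t$.

After $n$ transitions, the output $\hat f$ is the last completed $\hat V_k$.

This is fitted value iteration (see Munos and Szepesvári, 2008) with one pass of SGD as the regression step. Each transition is used once, and an update has the same order of cost as in TD(0).

**Theorem 3.** *Assume A1–A4. For all $n\ge1$, Algorithm 2 satisfies*
$$\mathbb E\|\hat f-V\|^2\lesssim_{s,b}H\big\{(R^2+\sigma^2)(H/n)^{\kappa(s)}+R^2(H^2/n)^{\eta}\big\}.$$
*In particular, it attains the minimax rate $n^{-\kappa(s)}$ for every $s\ge s_0$.*

The proof is in Appendix D.

**Discussion.** Fix $\epsilon>0$ and run Algorithm 2 with $s$ large enough. Its error is then $O(n^{-1+\epsilon})$, uniformly over the models $\mathcal M_q$. Resets without a target network give a linear TD method, and a target network without resets gives a method of the second family. By Theorem 2, neither can beat $n^{-2b/(2b+1)}$ on these models.

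## 6 Conclusion

Kernel TD(0) is minimax optimal for $s_0\le s\le1$ and saturates beyond this range. A target network with resets restores optimality for all larger $s$.

Our results concern expected error under independent sampling, and the step sizes use $s$ and $b$. The saturation bound does not cover experience replay or data-dependent coefficients. The horizon dependence also remains open outside $1/2\le s\le1$. For instance, the leading term of Theorem 3 exceeds the lower bound by a factor $H^{1/(2sb+1)}$.

## Appendix A. Proofs of Section 2

For $\lambda_i>0$ put $u_i=S^*e_i/\sqrt{\lambda_i}$. These vectors are orthonormal in $\Theta$, and $Su_i=\sqrt{\lambda_i}\,e_i$. We use $\|S\|\le1$ throughout.

### A.1 Proof of Lemma 1

Set $y_n=0$. Split $y_m$ into its components along the eigenvalues in $[0,\lambda/H)$, $[\lambda/H,\lambda)$ and $[\lambda,\infty)$. Write these components as $h_m$, $Sv_m$ and $\alpha Lg_m$, with $v_m$ and $g_m$ of minimal norm. By (4),
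$$\|y_m\|_\omega^2=H\|h_m\|^2+\lambda|v_m|^2+\alpha^2\lambda^2\|g_m\|^2.\tag{5}$$
Define $k_m=\sum_{j<m}h_j$ and $x_0=0$, and let
$$z_m=x_m-\alpha S^*(ME_m-g_m),\qquad x_{m+1}=z_m+v_m .$$
By induction, $E_m=Sx_m+k_m$. Hence
$$|z_m|^2\le|x_m|^2-2\alpha\langle E_m-k_m,ME_m-g_m\rangle+2\alpha^2(\|ME_m\|^2+\|g_m\|^2).$$
Put $D_m=\mathcal D(E_m)$. By (3), Young's inequality and $\alpha\le1/16$,
$$2\langle k_m,ME_m\rangle\le\tfrac14D_m+8\|k_m\|^2,\qquad 2\langle E_m,g_m\rangle\le\tfrac14D_m+4H\|g_m\|^2,$$
$$-2\langle k_m,g_m\rangle\le\|k_m\|^2+\|g_m\|^2,\qquad2\alpha(\|ME_m\|^2+\|g_m\|^2)\le\tfrac14D_m+\|g_m\|^2 .$$
Therefore
$$|z_m|^2\le|x_m|^2-\alpha D_m+\alpha(9\|k_m\|^2+6H\|g_m\|^2).$$

Let $\pi_m=(1+1/n)^{-m}$, so that $\pi_m\in[1/\mathrm e,1]$ for $m\le n$. Since $|x_{m+1}|^2\le(1+1/n)|z_m|^2+(n+1)|v_m|^2$, we have
$$\pi_{m+1}|x_{m+1}|^2\le\pi_m|z_m|^2+n\pi_m|v_m|^2 .$$
Sum over $0\le m\le n$ and telescope. Using $\sum_{m\le n}\|k_m\|^2\le n^2\sum_{m<n}\|h_m\|^2$, we obtain
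$$\sum_{m=1}^n\|E_m\|^2\le H\sum_{m=1}^nD_m\le\mathrm e\sum_{m<n}\Big(9n^2H\|h_m\|^2+6H^2\|g_m\|^2+\frac{Hn}\alpha|v_m|^2\Big).$$
The claim follows from $H=n\alpha\lambda$, (5) and $9\mathrm e<25$. ∎

### A.2 Proof of Lemma 2

*Fluctuation part.* We show by induction that
$$\mathbb E\langle u,\theta_t^{\rm fl}\rangle^2\le\tfrac14\sigma^2|u|^2\quad\text{for all }u\in\Theta.\tag{6}$$
This is clear for $t=0$. Assume it at time $t-1$. We have
$$\delta_t^{\rm fl}=\xi_t-\langle\theta^{\rm fl}_{t-1},\varphi(X_t)-\gamma\varphi(X_t')\rangle .$$
The feature difference has norm at most $2$, and $\theta^{\rm fl}_{t-1}$ is independent of the $t$-th triple. So $\mathbb E[(\delta^{\rm fl}_t)^2\mid X_t]\le2\sigma^2+2\sigma^2$, which is the asserted bound.

Next, $\mathbb E[\theta_t^{\rm fl}\mid\mathcal F_{t-1}]=T\theta^{\rm fl}_{t-1}$ with $T=I-\alpha S^*MS$. By (3),
$$|T^*u|^2\le|u|^2-2\alpha(1-\alpha)\mathcal D(Su)\le|u|^2-\frac\alpha H\|Su\|^2 .$$
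Bounding the conditional variance by the second moment of the increment gives
$$\mathbb E\langle u,\theta^{\rm fl}_t\rangle^2\le\frac{\sigma^2}4|T^*u|^2+4\alpha^2\sigma^2\|Su\|^2\le\frac{\sigma^2}4\Big(|u|^2-\alpha\Big(\frac1H-16\alpha\Big)\|Su\|^2\Big).$$
This proves (6).

The only properties of $\xi_t$ used here are its conditional mean and variance. The bound therefore also holds, for the same $\xi_t$, when $\gamma$ is replaced by $0$ in the recursion.

*Transient part.* Put $h=V-Sv$ and $d=S\theta^{\rm tr}_{t-1}-V$, so that $S(\theta_{t-1}^{\rm tr}-v)=d+h$. Since $\delta^{\rm tr}_t=\gamma d(X_t')-d(X_t)$, (3) gives $\mathbb E[(\delta^{\rm tr}_t)^2\mid\mathcal F_{t-1}]\le2\mathcal D(d)$. It also gives $2|\langle h,Md\rangle|\le\frac12\mathcal D(d)+4\|h\|^2$. Thus
$$\begin{aligned}\mathbb E[|\theta^{\rm tr}_t-v|^2\mid\mathcal F_{t-1}]-|\theta^{\rm tr}_{t-1}-v|^2&\le-2\alpha\langle d+h,Md\rangle+2\alpha^2\mathcal D(d)\\&\le-\alpha\mathcal D(d)+4\alpha\|h\|^2 .\end{aligned}$$
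Take expectations and sum over $t\le n$. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Theorem 1

Define
$$\zeta_t=\delta_t\varphi(X_t)-\mathbb E[\delta_t\varphi(X_t)\mid\mathcal F_{t-1}],\qquad Z_m=\sum_{t\le m}\zeta_t,\qquad E_m=\sum_{k<m}(f_k-V).$$
Summing (1) and using (2) gives $f_m=-\alpha LME_m+\alpha SZ_m$. Hence
$$E_{m+1}=(I-\alpha LM)E_m+\alpha SZ_m-V .$$
Also $\bar f_n-V=\frac2{n(n+1)}\sum_{m=1}^nE_m$. By Cauchy–Schwarz and Lemma 1, on every sample path,
$$\|\bar f_n-V\|^2\le\frac{100}n\sum_{m<n}\|\alpha SZ_m-V\|_\omega^2 .\tag{7}$$

Let
$$\ell(x)=\|S\varphi(x)\|_\omega^2=\sum_{i:\lambda_i>0}\omega_i\lambda_i\langle u_i,\varphi(x)\rangle^2 .$$
Since $\omega_i\lambda_i\le\lambda$ and $\mathbb E\langle u_i,\varphi(X_t)\rangle^2=\lambda_i$,
$$\ell(x)\le\lambda,\qquad\mathbb E\ell(X_t)=\sum_i\omega_i\lambda_i^2 .$$
The first bound of Lemma 2 then gives
$$\mathbb E\|S\zeta_t\|_\omega^2\le\mathbb E[\delta_t^2\ell(X_t)]\le8\sigma^2\sum_i\omega_i\lambda_i^2+2\lambda\,\mathbb E(\delta_t^{\rm tr})^2 .\tag{8}$$

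The $\zeta_t$ are martingale differences. Take expectations in (7), and use (8), the second bound of Lemma 2 and $\alpha n\lambda=H$:
$$\frac{\mathbb E\|\bar f_n-V\|^2}{100}\le\|V\|_\omega^2+\frac{8\sigma^2H^2}n\sum_i\frac{\omega_i\lambda_i^2}{\lambda^2}+4\alpha\lambda|v|^2+16\alpha H\|V-Sv\|^2 .$$
It remains to choose $v=\sum_{i:\lambda_i\ge\lambda/H}V_iu_i/\sqrt{\lambda_i}$. ∎

### B.2 Proof of Corollary 1

The choice of $\lambda$ ensures $\alpha\le1/(16H)$. By A4, $V_i=0$ whenever $\lambda_i=0$. Conditions A3 and A4 give
$$\sum_{i:\lambda_i>0}V_i^2\lambda_i^{-p}\le R^2\ \ (0\le p\le2s),\qquad\sum_i\min\Big\{1,\frac{\lambda_i}\lambda\Big\}\le\int_0^1(\lambda z)^{-1/b}dz=\frac{b\,\lambda^{-1/b}}{b-1}.\tag{9}$$

For $x\ge0$ we have $\min\{H,x,x^2\}\le H^{1-\eta}x^{2\bar s}$ and $\min\{H,x\}\le H^{1-\eta}x^\eta$. So the three terms of Theorem 1 are at most
$$H^{1-\eta}R^2\lambda^{2\bar s},\qquad R^2(\alpha H)^{1-\eta}(\alpha\lambda)^\eta\le R^2(H/n)^\eta,\qquad\frac b{b-1}\,\frac{\sigma^2H^2}{n\lambda^{1/b}} .$$
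Substitute $\lambda$, and use $2\bar s\ge\eta$ and $n\ge H^2$. ∎

## Appendix C. Proofs of Section 4

### C.1 Proof of Proposition 1

Take $X'=X$ and $Y=V(X)/H+\xi$, with independent noise $\xi\sim N(0,\sigma^2)$. Let
$$V=\vartheta\sum_{k=1}^J\epsilon_kc_k,\qquad\epsilon_k=\pm1,\qquad\vartheta=\frac{\sigma H}{2\sqrt n},\qquad J=\big\lfloor(R^2\nu_1^{2s}/\vartheta^2)^{1/(2sb+1)}\big\rfloor\ge1 .$$
Condition A4 holds because $\vartheta^2J\nu_J^{-2s}\le R^2$.

Two sign vectors that differ in one place give sample laws with Kullback–Leibler divergence $2n\vartheta^2/(\sigma H)^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under uniformly random signs, any estimate of $\epsilon_k$ is therefore wrong with probability at least $1/4$. Apply this to the sign of $\langle\hat f,c_k\rangle$. The average risk is at least $J\vartheta^2/4\gtrsim_{s,b}\varepsilon_n(s)$. ∎

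### C.2 Proof of Theorem 2

Throughout, $X'=qX\bmod1$, so that $Pc_k=c_{qk}$.

**Step 1: the residual polynomial.** Consider a linear TD method and an arbitrary value function $V$. Define
$$\rho_0=1,\qquad\rho_k(z)=1-z\sum_{t\le k}a_{k,t}\rho_{t-1}(z),\qquad\rho=\rho_n .$$
By (2) and induction,
$$V-\mathbb E\hat f=\rho(LM)V .\tag{10}$$

For a target-network method, define $\rho(z)=\sum_tw_t\prod_{j\le t}(1-\alpha_jz)$. The mean errors $d_t=V-\mathbb Ef_t$ satisfy
$$d_t=(I-\alpha_tL)d_{t-1}+\alpha_t\gamma LP\tilde d_{t-1},\tag{11}$$
where $\tilde d_{t-1}$ is a convex combination of $d_0,\dots,d_{t-1}$. For plain TD(0) the two definitions of $\rho$ agree. In every case, $\rho$ does not depend on $q$.

If $V=c_k$, all mean errors lie in the span of $c_k,c_{qk},c_{q^2k},\dots$. The operator $P$ maps this span into the orthogonal complement of $c_k$. So, in both families,
$$V=c_k\quad\Longrightarrow\quad\mathbb E\langle\hat f,c_k\rangle=1-\rho(\nu_k).\tag{12}$$

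**Step 2: variance.** Given the states, the output is linear in the rewards. Write $\hat f=\sum_{t=1}^nY_tG_t$, where the $G_t$ are bounded random elements of $L^2(\mu)$ that depend only on the states.

The rewards $Y_t=(Mc_k)(X_t)$ have value function $c_k$, and $\|Mc_k\|^2=1+\gamma^2\le2$. Applying (12) to these rewards, and then Cauchy–Schwarz, gives
$$(1-\rho(\nu_k))^2\le2n\,\mathbb E\sum_t\langle G_t,c_k\rangle^2 .$$
On $\mathcal M_q$, the variance of $\langle\hat f,c_k\rangle$ given the states is $\sigma^2\sum_t\langle G_t,c_k\rangle^2$. Hence
$$\mathbb E\|\hat f-V\|^2\ge\frac{\sigma^2}{2n}\sum_{k\ge1}(1-\rho(\nu_k))^2 .\tag{13}$$

**Step 3: bias.** Fix $m\ge1$. Let $\psi=\sum_{l=0}^mx_lc_{q^l}$, where
$$x_m=1,\qquad x_l=\frac{\gamma q^{-b}}{1-q^{-b(m-l)}}\,x_{l+1}\quad(0\le l<m).$$
We have $P^*c_1=0$ and $P^*c_{q^{l+1}}=c_{q^l}$. Comparing coefficients shows that
$$(LM)^*\psi=(L-\gamma P^*L)\psi=\nu_{q^m}\psi .$$
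Since $q^b\ge2$ and $\prod_{i\ge1}(1-2^{-i})^{-1}<4$, we have $x_l\le4\cdot2^{-(m-l)}$. Thus $\|\psi\|^2\le1+16/3<9$. Also $x_0\ge(\gamma q^{-b})^m$.

For a linear TD method on $\mathcal M_q$, (10) gives $\langle\psi,V-\mathbb E\hat f\rangle=R_0x_0\rho(\nu_{q^m})$. Therefore
$$\rho(\nu_{q^m})\ge\tfrac12\quad\Longrightarrow\quad\mathbb E\|\hat f-V\|^2\ge\tfrac1{36}R_0^2(\gamma q^{-b})^{2m}.\tag{14}$$

We now prove (14) with $m=1$ for target-network methods. Put $A_t=\langle d_t,c_1\rangle$ and $B_t=\langle d_t,c_q\rangle$. By (11), $A_t=(1-\alpha_t\nu_1)A_{t-1}$ with $A_0=R_0$, so $A_t$ is nonincreasing. It follows that $\langle\tilde d_{t-1},c_1\rangle\ge A_{t-1}$, and
$$B_t\ge(1-\alpha_t\nu_q)B_{t-1}+\alpha_t\gamma\nu_qA_{t-1}.$$
Here $x_0=\gamma\nu_q/(\nu_1-\nu_q)$, so
$$B_t+x_0A_t\ge(1-\alpha_t\nu_q)(B_{t-1}+x_0A_{t-1}).$$
Iterate this inequality and average with the weights $w_t\ge0$. This gives $\langle\psi,V-\mathbb E\hat f\rangle\ge R_0x_0\rho(\nu_q)$, and (14) follows.

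**Step 4: part (a).** Let $J=\lceil n^{1/(2b+1)}\rceil+1$. Suppose that $\rho(\nu_q)\ge1/2$ for some $q\in\{2,\dots,J\}$. By (14) with $m=1$, the risk on $\mathcal M_q$ is at least $\gamma^2R_0^2J^{-2b}/36$.

Otherwise, (13) shows that the risk on $\mathcal M_2$ is at least $\sigma^2(J-1)/(8n)$. Both bounds have order $n^{-2b/(2b+1)}$.

**Step 5: part (b).** For plain TD(0), $\rho$ is nonincreasing on $[0,1]$. Choose $m\ge1$ with $n^{1/(2\beta+1)}<2^m\le2n^{1/(2\beta+1)}$. If $\rho(\nu_{2^m})\ge1/2$, then (14) gives the lower bound $R_0^2\,2^{-2\beta m}/36$.

Otherwise $\rho(\nu_k)<1/2$ for all $k\le2^m$, and (13) gives the lower bound $\sigma^22^m/(8n)$. Both bounds have order $n^{-2\beta/(2\beta+1)}$. ∎

### C.3 Proof of Corollary 2

The upper bound for plain TD(0) is Corollary 1. The lower bound $n^{-\kappa(s)}$ is Proposition 1. The lower bound $n^{-\kappa(1)}$ is Theorem 2(a) with $R_0=R\nu_1^s$.

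For the lower bound $n^{-2s}$, keep the transitions and the noise of $\mathcal M_2$, and take $V=R\nu_k^sc_k$ with $k=\lceil(2n)^{1/b}\rceil$. Since $\alpha_t\le1$, we have $\rho(\nu_k)\ge1-n\nu_k\ge1/2$. By (12) and linearity, the risk is at least $R^2\nu_k^{2s}/4\gtrsim_{s,b}R^2n^{-2s}$.

It remains to attain $n^{-\kappa(s)}$ on $\mathcal C_s$ for every $s>0$ by some estimator. Run Algorithm 1 with the periodic Sobolev kernel of exponent $b'=2sb+1$. For this kernel, A4 holds with smoothness $s'=sb/b'<1/2$ and with a constant multiple of $R$. Corollary 1 then gives the exponent $2s'=2s'b'/(2s'b'+1)=\kappa(s)$.

Finally, $\kappa(s)\le2s$ if and only if $s\ge s_0$, and $\kappa(s)\le\kappa(1)$ if and only if $s\le1$. ∎

## Appendix D. Proof of Theorem 3

Consider stage $k$ and condition on the earlier stages. Write $m=m_k$, $\alpha=\alpha_k$, $\lambda=1/(\alpha m)$ and $d=\hat V_{k-1}-V$. The stage runs least-squares SGD on the responses
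$$Y_t+\gamma\hat V_{k-1}(X_t')=V(X_t)+\gamma d(X_t')+\xi_t .$$
Their regression function is $V+\gamma Pd$.

**Bias of one stage.** Let $\rho(z)=m^{-1}\sum_{t=m+1}^{2m}(1-\alpha z)^t$. Then $0\le\rho(\lambda_i)\le\mathrm e^{-\lambda_i/\lambda}$, and
$$\mathbb E\hat V_k-V=\rho(L)(-V)+(I-\rho(L))\gamma Pd .$$
In each eigendirection this is a convex combination of the coordinates of $-V$ and $\gamma Pd$. Convexity of the square gives
$$\|\mathbb E\hat V_k-V\|^2\le\sum_i\mathrm e^{-\lambda_i/\lambda}V_i^2+\gamma^2\|d\|^2 .\tag{15}$$

**Variance of one stage.** Let $\delta_t$ be the residual in step 2 of the algorithm, and define $\zeta_t$ as in B.1. Then
$$f_j-\mathbb Ef_j=\alpha\sum_{t\le j}(I-\alpha L)^{j-t}S\zeta_t .$$
After averaging over $m<j\le2m$, the multiplier of $S\zeta_t$ in direction $e_i$ lies between $0$ and $\alpha\min\{1,\lambda/\lambda_i\}$. Hence
$$\mathbb E\|\hat V_k-\mathbb E\hat V_k\|^2\le\alpha^2\sum_{t\le2m}\mathbb E\|S\zeta_t\|_\omega^2,$$
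where now $\omega_i=\min\{1,\lambda^2/\lambda_i^2\}$.

Split the recursion into a fluctuation part driven by $\xi_t$ and a transient part driven by $V(X_t)+\gamma d(X_t')$. The fluctuation bound of A.2 applies with discount $0$, and $\omega_i\lambda_i\le\lambda$ still holds. So (8) remains valid.

For the transient part, fix $v\in\Theta$ and put $h=V-Sv$ and $U_t=h(X_t)+\gamma d(X_t')$. Then $\langle\theta^{\rm tr}_{t-1}-v,\varphi(X_t)\rangle=U_t-\delta_t^{\rm tr}$, so
$$\begin{aligned}|\theta^{\rm tr}_t-v|^2-|\theta^{\rm tr}_{t-1}-v|^2&\le2\alpha\delta^{\rm tr}_t(U_t-\delta^{\rm tr}_t)+\alpha^2(\delta^{\rm tr}_t)^2\\&\le-\alpha(\delta^{\rm tr}_t)^2+2\alpha U_t^2 .\end{aligned}$$
Summing over $t$ gives
$$\sum_{t\le2m}\mathbb E(\delta^{\rm tr}_t)^2\le|v|^2/\alpha+8m(\|h\|^2+\|d\|^2).$$
Insert this into (8) and use $\alpha m\lambda=1$:
$$\mathbb E\|\hat V_k-\mathbb E\hat V_k\|^2\le\frac{16\sigma^2}m\sum_i\min\Big\{1,\frac{\lambda_i^2}{\lambda^2}\Big\}+2\alpha\lambda|v|^2+16\alpha(\|h\|^2+\|d\|^2).\tag{16}$$

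**Contraction.** Choose $v=\sum_{i:\lambda_i\ge\lambda}V_iu_i/\sqrt{\lambda_i}$. Add (15) and (16), and remove the conditioning. Since $\gamma^2+16\alpha\le1-1/(2H)$,
$$\mathbb E\|\hat V_k-V\|^2\le\Big(1-\frac1{2H}\Big)\mathbb E\|\hat V_{k-1}-V\|^2+\Delta_k,\tag{17}$$
where
$$\Delta_k=\sum_i\mathrm e^{-\lambda_i/\lambda}V_i^2+16\alpha\sum_i\min\Big\{1,\frac\lambda{\lambda_i}\Big\}V_i^2+\frac{16\sigma^2}m\sum_i\min\Big\{1,\frac{\lambda_i^2}{\lambda^2}\Big\}.$$
Here $\lambda=\max\{32H/m,\ m^{-b/(2sb+1)}\}$. We bound the three terms using (9).

- Since $z^{2s}\mathrm e^{-z/\lambda}\le(s\lambda)^{2s}$, the first term is at most $R^2\min\{1,(s\lambda)^{2s}\}\lesssim_sR^2\{m^{-\kappa(s)}+(H/m)^\eta\}$.
- The second term is at most $16\alpha\lambda^\eta R^2\le16R^2m^{-\eta}$.
- The third term is $\lesssim_b\sigma^2\lambda^{-1/b}/m\le\sigma^2m^{-\kappa(s)}$.

**Summing over stages.** We have $(1-\frac1{2H})\tau\le1-\frac1{4H}$. Therefore, for every $p\in[0,1]$,
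$$\sum_{j=1}^k\Big(1-\frac1{2H}\Big)^{k-j}m_j^{-p}\le4H\tau^{-pk},\qquad\Big(1-\frac1{2H}\Big)^k\le\tau^{-pk}.$$
Iterate (17), starting from $\|\hat V_0-V\|\le R$, and apply these bounds with $p=\kappa(s)$ and $p=\eta$:
$$\mathbb E\|\hat V_k-V\|^2\lesssim_{s,b}H\big\{(R^2+\sigma^2)\tau^{-\kappa(s)k}+R^2(H\tau^{-k})^\eta\big\}.$$
If $k\ge0$ is the last stage completed within $n$ transitions, then
$$n<2\sum_{j=1}^{k+1}m_j\le\frac{4\tau^{k+2}}{\tau-1}\le25H\tau^k .$$
Substituting $\tau^{-k}\le25H/n$ proves the bound. For $s\ge s_0$ we have $\eta\ge\kappa(s)$, which gives the last assertion. ∎
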